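# Tight Regret Bounds for Chance Sampling in Monte Carlo Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Johanson et al. introduced Public Chance Sampling (PCS) and two related variants of Counterfactual Regret Minimization. They proved one regret bound for all three and for ordinary chance sampling (CS), and left open whether a tighter analysis could show an advantage over CS. We give such an analysis for the unchanged algorithms. In any finite game with perfect recall, and for any unbiased chance sampler drawn afresh on each iteration, the average regret is $O(\Delta(W+\sqrt{\ln(1/p)})/\sqrt T)$ with probability $1-p$. Here $\Delta$ is the payoff range and $W$ is an explicit width of the game tree and the sampler. In factored games, which have public actions and independently dealt private information, the width of PCS depends only on the public tree, however many private outcomes there are. When an adversary chooses the payoffs and $T\to\infty$, the width gives the regret up to an absolute constant. This holds for CS on every game tree and for all four variants on every factored one. Finally, we exhibit games with $n$ private outcomes in which PCS is faster than each other variant by a factor of $\Omega(n)$ in running time.

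**Categories and Subject Descriptors:** I.2.1 [Artificial Intelligence]: Applications and Expert Systems—Games

**General Terms:** Algorithms, Theory

**Keywords:** Extensive games, regret minimization, Monte Carlo sampling

## 1. INTRODUCTION

Counterfactual Regret Minimization (CFR) [19] approximates equilibria of two-player zero-sum extensive games by repeatedly traversing the game tree. Monte Carlo CFR (MCCFR) [13] shortens each traversal by sampling. Johanson et al. [11] studied which chance events ought to be sampled. **Chance Sampling (CS)** samples all of them. **Opponent-Public Chance Sampling (OPCS)** enumerates the updating player's private events, **Self-Public Chance Sampling (SPCS)** enumerates the opponent's, and **Public Chance Sampling (PCS)** enumerates both. PCS was the fastest in most of their experiments. Their Theorem 1, however, gives all four variants the same guarantee: with probability at least $1-p$,

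$$R_i^T\le\Big(1+\frac{2}{\sqrt p}\Big)\frac{\Delta_{u,i}M_i\sqrt{A_i}}{\sqrt T}. \tag{1}$$

Here $R_i^T$ is player $i$'s average regret, $\Delta_{u,i}$ is the payoff range, $A_i$ is the largest number of actions, and $M_i$ lies between the number of information sets and its square root. They posed the problem of tightening this bound to show that the new variants can outperform CS.

Later work refined the dependence on $p$ [6], on the estimator's variance [8], and on the shape of the player's decision tree [3, 7, 18]. To our knowledge, no published bound for PCS is free of the number of private outcomes, none is known to be tight tree by tree, and no running-time separation from CS has been proved.

In this paper, we replace $M_i\sqrt{A_i}$ with a **width** $W_i\le M_i\sqrt{A_i}$ that depends on the sampler, and $\Delta_{u,i}$ with a **spread** $\delta_i\le\Delta_{u,i}$. For every finite game with perfect recall and every unbiased chance sampler, we prove that with probability at least $1-p$,

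$$R_i^T\le\frac{\delta_i\big(12W_i+3\sqrt{\ln(1/p)}\big)}{\sqrt T}.$$

In factored games (Section 2.3), the width of PCS is that of the public tree. Private information then disappears from the bound, whereas (1) grows at least as the square root of the number of private outcomes. We also prove an asymptotic lower bound of $\Delta_{u,i}W_i/(11\sqrt T)$ against an adversary who chooses the payoffs. It holds for CS on every game tree and for all four variants on every factored tree. Lastly, we answer the question of [11] with a family of games in which PCS provably takes less time than the other three variants.

## 2. BACKGROUND

We consider finite two-player zero-sum extensive games with **perfect recall**. Chance follows a fixed strategy $f_c$ whose outcomes all have positive probability. Forced moves are omitted, so each **information set** $I$ has an action set $A(I)$ of size at least two. We fix a player $i$ with information sets $\mathcal I_i$, and write $x$ for that player's strategies and $y$ for the opponent's.

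Perfect recall arranges $\mathcal I_i$ into a forest, and $J\succeq I$ means that $J$ is $I$ or a descendant of $I$. Let $\pi^x(I)$ be the product of the probabilities of player $i$'s own actions leading to $I$, and let $\pi^x(I,J)$ be the corresponding product from $I$ to $J$. The **weight** $w^y(I)$ is the probability that $I$ is reached when the opponent uses $y$ and player $i$ plays towards $I$. The **counterfactual value** $v^y(I;x)$ is $w^y(I)$ times player $i$'s expected payoff from following $x$ once $I$ has been reached.

Given strategies $(x_t,y_t)$ for $t\le T$, the **average overall regret** is

$$R_i^T=\max_x\frac1T\sum_{t=1}^T\big(u_i(x,y_t)-u_i(x_t,y_t)\big).$$

The **exploitability** of a profile is the mean of the two best-response values against it. When both regrets refer to the same sequence of profiles, the average profile has exploitability $(R_1^T+R_2^T)/2$.

### 2.1 Counterfactual Regret Minimization with Chance Sampling

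A **chance sampler** is a random chance strategy $\hat f_c$, with finitely many possible values, that is unbiased: for every history, the expected product of its chance probabilities under $\hat f_c$ equals their product under $f_c$. Each of the four variants is a chance sampler. It is deterministic at the sampled events and agrees with $f_c$ at the others, as in the proof of (1) in [11].

A tilde marks a quantity computed with $\hat f_c$ in place of $f_c$. Weights and counterfactual values are linear in the products of chance probabilities, so $\mathbb E\tilde w=w$ and $\mathbb E\tilde v=v$.

On iteration $t$, the strategies $x_t$ and $y_t$ are fixed first, and then a fresh sample is drawn independently of everything so far. A subscript $t$ marks weights and values on that iteration. The **counterfactual regret** of action $a$ is

$$r_t(I,a)=v_t(I;(x_t)_{I\to a})-v_t(I;x_t),$$

where $x_{I\to a}$ is $x$ changed to play $a$ at $I$. Write $R_t(I,a)=\sum_{s\le t}r_s(I,a)$, and define $\tilde r_t$ and $\tilde R_t$ likewise. MCCFR uses **regret matching** [10]: $x_{t+1}(\cdot\mid I)$ is proportional to the positive part $\tilde R_t^+(I,\cdot)$, and is uniform if that vector is zero.

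The opponent may choose $y_t$ in any way that does not use the current sample. Our upper bound on regret therefore covers both simultaneous and alternating updates, with $y_t$ the strategy that player $i$'s traversal faces.

### 2.2 Earlier Bounds

The constant in (1) is $M_i=\sum_{\vec a}\sqrt{|\mathcal I_i(\vec a)|}$, where $\mathcal I_i(\vec a)$ contains the information sets preceded by the sequence $\vec a$ of player $i$'s actions [13]. Gibson et al. weighted its terms by the reach probabilities of a best response [7], and gave a bound in terms of estimator variance [8]. Burch [3] tightened the analysis of CFR further. Farina et al. [6] showed that, against a comparison strategy fixed in advance, true and sampled average regret differ by $O(\Delta_{u,i}\sqrt{\ln(1/p)/T})$. This does not change the leading term of (1).

The closest bound to ours is that of Zhou et al. [18] for CFR without sampling. It is $O(\Delta_{u,i}\sqrt{\xi dA_i/T})$, where $d$ is the depth and $\xi=\max_x\sum_I\pi^x(I)$. Our width is at most $\sqrt{\xi dA_i}$ and can be much smaller, because it uses the chance probabilities. Soleymani et al. [17] determine the minimax regret over all learners in the worst-case full-information model. In our setting the chance probabilities are fixed and the learner is MCCFR.

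Kovařík et al. [12] study the cost of an iteration on the public tree. Recent work on correlated [14] and deterministic [9] chance schedules changes the sampling process, which we leave as it is.

### 2.3 Domains: Factored Games

A **public state** $s$ records the players' actions and the public chance outcomes so far. We call a game **factored** if the following conditions hold.

- The public state determines who moves, the legal actions, and the distribution of any public chance event.
- The distribution of a private chance event depends only on the public state and on its recipient's earlier private outcomes.
- An information set is a pair $(s,\theta)$, where $\theta$ lists the acting player's private outcomes.

These conditions give the product form of the chance probabilities used in Algorithm 1 of [11]. A round of Bluff is factored. Texas hold'em is not, since cards are dealt without replacement, and we treat it separately in Section 4.

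In a factored game, a sampled public event is drawn once per public state. A sampled private event is drawn once per public state and list of the recipient's earlier outcomes. All these draws are independent.

## 3. NEW REGRET BOUNDS

Three quantities describe how a sampler acts on a game. The **grain** of an information set is the largest weight it can receive in one traversal,

$$\rho(I)=\max_{y,\hat f_c}\tilde w^y(I)\le1.$$

The **width** is

$$W_i=\max_{x,y}\sum_{I\in\mathcal I_i}\pi^x(I)\sqrt{|A(I)|\,\rho(I)\,w^y(I)}.$$

It does not depend on the payoffs. The **spread** $\delta_i$ is the least number such that

$$|\tilde v^y(I;x)-\tilde v^y(I;x')|\le\delta_i\,\tilde w^y(I)$$

for all $I,x,x',y$ and all possible samples. Since $\tilde v/\tilde w$ is an average of payoffs, $\delta_i\le\Delta_{u,i}$.

Enumerating our own private outcomes reduces the grain. Enumerating the opponent's can reduce the spread. These correspond to the two benefits described informally in [11]: more updates per traversal, and more precise ones.

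### 3.1 Upper Bound

THEOREM 1. *Let player $i$ run MCCFR with any chance sampler in a finite game with perfect recall, against any opponent who does not see the current sample. For every $T\ge1$ and $p\in(0,1]$, with probability at least $1-p$,*

$$R_i^T\le\frac{\delta_i\big(12W_i+3\sqrt{\ln(1/p)}\big)}{\sqrt T}.$$

*Moreover, $\mathbb E R_i^T\le12\,\delta_iW_i/\sqrt T$.*

All proofs are in the appendix. The difficulty in Theorem 1 is that the best response is chosen after the samples are drawn, so it can steer towards subtrees that happened to be oversampled. A union bound over pure strategies would bring back the number of private outcomes.

We instead run a second, imaginary learner on the sampling errors. This is the auxiliary-sequence device of Nemirovski et al. [15] (see also [16]). Our addition is a **stop** action at each information set, which pays the amount by which that set was oversampled. The stop action is given a head start, an idea related to learners that favour one designated benchmark [5]. The cost of all oversampled subtrees is then absorbed by a single martingale.

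### 3.2 Evaluating the Width

Let $d_i$ be the largest number of decisions that player $i$ makes in one history, and let $\kappa_i=\sum_{I\in\mathcal I_i}|A(I)|\rho(I)$.

For a factored game, define the **public width** $W_i^{\rm pub}$ as the root value of the following recursion on the public tree, skipping private events:

$$W(s)=\begin{cases}0&\text{if }s\text{ is terminal},\\ \sqrt{|A(s)|}+\max_aW(sa)&\text{if player }i\text{ acts},\\ \big(\sum_aW(sa)^2\big)^{1/2}&\text{if the opponent acts},\\ \sum_a\sqrt{f_c(a\mid s)}\,W(sa)&\text{at a public chance event}.\end{cases}$$

PROPOSITION 1.

*(a) For every game and sampler, $W_i\le M_i\sqrt{A_i}$ and $W_i\le\sqrt{d_i\kappa_i}$.*

*(b) In a factored game under PCS or OPCS, $W_i=W_i^{\rm pub}$, and $\kappa_i$ is the number of player $i$'s action edges in the public tree.*

*(c) In a factored game where player $i$'s only private event occurs at the start and has distribution $\mu$, both CS and SPCS have $W_i=W_i^{\rm pub}\sum_\theta\sqrt{\mu(\theta)}$.*

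Since $M_i\sqrt{A_i}\ge\sqrt2$, part (a) shows that Theorem 1 is smaller than (1) in every game when $p\le0.01$. For any $p$, it is at most an absolute constant times (1).

The gain can be exponential even for CS. Suppose a player makes up to $d$ binary choices, each followed by a fair coin that may end the game. Then $M_i=2^d-1$, while $W_i=\sqrt2\sum_{k<d}2^{-k/2}<5$.

Part (b) says that the guarantee for PCS is the same for any number of private outcomes. An analogous effect is known for contextual bandits with cross-learning [2].

Algorithm 1 of [11] does not return the exact average strategy. It adds $\pi^{x_t}(I)x_t(\cdot\mid I)$ to a table only when the sample gives $I$ positive chance probability, and normalizes the table at the end. The next result accounts for this.

COROLLARY 1. *Suppose both players run MCCFR with chance samplers and simultaneous updates. After $T$ iterations, the profile obtained from these tables has expected exploitability at most*

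$$\frac{13}{2}\sum_{i=1}^2\delta_i\sqrt{\frac{d_i\kappa_i}{T}}.$$

*For PCS in a factored game, this is bounded in terms of the payoff range, $T$ and the public tree alone.*

Under alternating updates Theorem 1 still holds, but passing from regret to exploitability needs a further argument [4], which we do not supply.

### 3.3 Lower Bound

Given a game tree with terminal histories $Z$, its **adversarial extension** gives the opponent one final move, which selects a payoff table $Z\to\{0,\Delta\}$ for player $i$. This leaves player $i$'s information sets, weights and width unchanged. Theorem 1 applies to the extension with $\delta_i\le\Delta$.

THEOREM 2. *Consider CS on any finite game tree with perfect recall, or any of CS, OPCS, SPCS and PCS on a factored tree. For each $T$ there is a randomized opponent in the adversarial extension, not reacting to player $i$'s play, such that*

$$\liminf_{T\to\infty}\sqrt T\;\mathbb E R_i^T\ge\frac{\Delta W_i}{11}.$$

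On each such tree, the worst-case expected regret is therefore asymptotically between $1/11$ and $12$ times $\Delta W_i/\sqrt T$. No factor involving the depth or the number of actions separates the two bounds.

## 4. RESULTS

We now use the bounds to compare the variants.

**Poker.** In Texas hold'em, let PCS draw the five board cards and let $\hat f_c$ be the conditional distribution of the deal given that board. This is a chance sampler. A given pair of private cards has conditional probability at most $1/\binom{47}{2}=1/1081$, so every grain is at most $1/1081$. Under CS every grain is 1. Hence

$$W_i^{\rm PCS}\le\frac{W_i^{\rm CS}}{\sqrt{1081}}\le\frac{M_i\sqrt{A_i}}{\sqrt{1081}}.$$

The leading term of Theorem 1 reaches a given accuracy in 1081 times fewer iterations for PCS than for CS, or better, when the spread of each is bounded by $\Delta_{u,i}$.

**Iterations and time.** Suppose a factored game begins by dealing each player one of $n$ equally likely private outcomes, and has no other private events. By Proposition 1, $W_i^{\rm CS}=\sqrt n\,W_i^{\rm PCS}$. Theorems 1 and 2 then show that, in the worst case and for small target regret, CS needs $\Theta(n)$ times as many iterations as PCS.

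We count time as in [11]. A node costs $\Theta(1)$ for CS and $\Theta(n)$ for the other variants, provided terminal nodes can be evaluated in linear time. The two factors of $n$ cancel, so on these trees a guarantee that depends on the payoffs only through their range cannot show more than a constant saving in time. A larger saving has to use the payoffs, as the spread does.

**A separation.** Let $0<\gamma\le1/2$, with $(1+\gamma)n/2$ an integer. In a **showdown game** with parameters $(n,K,\gamma)$, each player receives one of $n$ private cards, and one of $K$ public cards is shown. All three cards are uniform and independent. Player 1 then folds for 0 or calls for $\pm1$. Player 2 has no decision.

For each pair of own card and public card, a call wins against an interval of opposing cards and loses against the rest. The interval has length $(1+\gamma)n/2$ or $(1-\gamma)n/2$, and is otherwise arbitrary. Prefix sums evaluate a terminal node in $O(n)$ time. The exploitability of the exact average profile is $R_1^T/2$.

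THEOREM 3. *In a showdown game, the four variants have the spreads and widths in the table below. With $\tau=\lceil\delta_1^2W_1^2/(12\gamma^2)\rceil$, each satisfies*

$$\mathbb E R_1^T\ge\frac\gamma4\min\Big\{1,\frac\tau T\Big\}\quad\text{for all }T.$$

*PCS also satisfies $\mathbb E R_1^T\le\gamma K/(2T)$. Consequently, for every $0<\epsilon<\gamma/4$, the time needed to reach $\mathbb E R_1^T\le\epsilon$ is as shown.*

| Variant | $\delta_1$ | $W_1$ | Time |
|---|---|---|---|
| CS | $1$ | $\sqrt{2nK}$ | $\Omega(nK/(\gamma\epsilon))$ |
| OPCS | $1$ | $\sqrt{2K}$ | $\Omega(nK/(\gamma\epsilon))$ |
| SPCS | $\gamma$ | $\sqrt{2nK}$ | $\Omega(\gamma n^2K/\epsilon)$ |
| PCS | $\gamma$ | $\sqrt{2K}$ | $O(\gamma nK/\epsilon)$ |

Take $n\ge4$ to be a perfect square and $\gamma=1/\sqrt n$. Then PCS is faster than each other variant by a factor of $\Omega(n)$, at every accuracy $\epsilon<\gamma/4$.

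At $T=\tau$, the lower bound is at least $\delta_1W_1/(14\sqrt T)$. So Theorem 1, including its dependence on the spread, is also attained up to a constant by all four variants in self-play with fixed payoffs.

## 5. CONCLUSION

We replaced the common regret bound for CS, OPCS, SPCS and PCS with one that depends on the sampler. In factored games it removes all dependence on private information for PCS, and it gives the asymptotic worst-case regret of each variant up to an absolute constant. Showdown games establish that PCS can outperform CS in running time. They do not measure its advantage in poker, where an opponent's bets can reveal private cards and keep the spread large. A bound that uses the spread actually encountered in self-play would be a natural next step.

## APPENDIX

We begin with three standard facts. The second is the regret decomposition of [19], in the equality form used in [18]. The third is the usual analysis of regret matching; monotonicity of the regret norm is also used in [1]. All norms without a subscript are Euclidean.

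**Disjointness.** Suppose a single pure strategy of player $i$ plays towards every member of $B\subseteq\mathcal I_i$, and no member precedes another. Under that strategy, the weights of the members are probabilities of disjoint events. Therefore

$$\sum_{J\in B}w^y(J)\le1,\qquad\text{and}\qquad\sum_{J\in B}w^y(J)\le w^y(I)\ \text{ if all }J\succeq I. \tag{2}$$

The same holds for $\tilde w$, since $\hat f_c$ is a chance strategy.

**Decomposition.** Give each pair $(J,a)$ in a decision forest a reward $g(J,a)$, and put

$$U(I;x)=\sum_{J\succeq I}\sum_a\pi^x(I,J)\,x(a\mid J)\,g(J,a).$$

True and sampled counterfactual values both have this form. For any $x$ and $x'$,

$$U(I;x')-U(I;x)=\sum_{J\succeq I}\sum_a\pi^{x'}(I,J)\,x'(a\mid J)\big(U(J;x_{J\to a})-U(J;x)\big). \tag{3}$$

Indeed, the left side is the $x'(\cdot\mid I)$-average over $a$ of $U(I;x_{I\to a})-U(I;x)$ plus the differences $U(J;x')-U(J;x)$ at the children $J$ following $(I,a)$. Induction gives (3). Summing the left side over the roots of the forest gives the difference in total reward.

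**Regret matching.** Run regret matching on $k$ actions from any initial vector $B_0$, with $B_t=B_{t-1}+b_t$ and $b_t$ the regret vector of round $t$. If the action values on that round lie in an interval of length $\ell_t$, then

$$\|B_{t-1}^+\|^2\le\|B_t^+\|^2\le\|B_{t-1}^+\|^2+(k-1)\ell_t^2. \tag{4}$$

To see this, note that $B\mapsto\|B^+\|^2$ is convex with 2-Lipschitz gradient $2B^+$, and that $\langle B_{t-1}^+,b_t\rangle=0$. It remains to bound $\|b_t\|^2$. This is a convex function of the mean value subtracted from the action values. At either the smallest or the largest action value it is at most $(k-1)\ell_t^2$.

**Proof of Theorem 1.** If $\delta_i=0$, the regret is zero. Otherwise rescale the payoffs so that $\delta_i=1$, which does not affect regret matching. Taking expectations in the definition of the spread gives $|v_t(I;x)-v_t(I;x')|\le w_t(I)$. Likewise $w_t(I)\le\rho(I)$. Put

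$$L(I)=\sum_{t\le T}w_t(I),\qquad\tilde L(I)=\sum_{t\le T}\tilde w_t(I).$$

*Step 1: the auxiliary learner.* Add an action $\bot$ with no successors to every information set. On iteration $t$, give this enlarged forest the rewards

$$g_t(I,a)=r_t(I,a)-\tilde r_t(I,a),\qquad g_t(I,\bot)=\tilde w_t(I)-w_t(I).$$

Let $U_t$ denote the resulting values. The auxiliary learner runs CFR on these rewards. At $I$, it starts regret matching from the vector that is $7|A(I)|\rho(I)$ on $\bot$ and zero elsewhere. Let $\zeta_t$ be its strategy. Let $S(I,a)$ be its cumulative regret at time $T$, excluding the initial vector, and let $Y$ be its total reward over the $T$ iterations.

Consider a pure auxiliary strategy $\zeta$ started at $I$. Let $B$ be the collection of information sets at which it stops. Let $x^\zeta$ follow $\zeta$ until it stops and $x_t$ afterwards. Apply (3) to $v_t$ and to $\tilde v_t$. The terms at and below a stop vanish, so

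$$U_t(I;\zeta)=\Big[v_t(I;x^\zeta)-v_t(I;x_t)-\sum_{J\in B}w_t(J)\Big]-\Big[\tilde v_t(I;x^\zeta)-\tilde v_t(I;x_t)-\sum_{J\in B}\tilde w_t(J)\Big]. \tag{5}$$

By (2) and $\delta_i=1$, as $\zeta$ varies the two brackets stay within intervals of lengths $2w_t(I)$ and $2\tilde w_t(I)$. Values of behavioural strategies are averages of values of pure ones. Hence the learner's action values at $I$ lie in an interval of length

$$\ell_t(I)=2\big(w_t(I)+\tilde w_t(I)\big).$$

The strategy $\zeta_t$ is determined before sample $t$ is drawn, and each $g_t$ has conditional mean zero. The learner's rewards are therefore martingale differences. In (5), the first bracket does not depend on sample $t$, and the second lies in $[-2\tilde w_t(I),\tilde w_t(I)]$. The roots have total sampled weight at most 1 by (2). Each martingale difference thus lies in a predictable interval of length 3. By the Azuma–Hoeffding inequality,

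$$\mathbb EY=0,\qquad\Pr\big(Y>3\sqrt{T\ln(1/p)}\big)\le p. \tag{6}$$

*Step 2: local bounds.* Fix $I$, drop it from the notation, and let $k=|A(I)|$. Since $(w_t+\tilde w_t)^2\le\rho(\tilde w_t+3w_t)$, applying (4) to the $k+1$ auxiliary actions bounds the squared norm of the final positive regret vector by

$$b^2+Q,\qquad\text{where }b=7k\rho\text{ and }Q=4k\rho(\tilde L+3L).$$

Call $I$ **oversampled** if $\tilde L>4L$. In that case $\rho>0$, and

$$S(I,\bot)\le\sqrt{b^2+Q}-b\le\frac Q{2b}=\frac27(\tilde L+3L).$$

It follows that

$$2L-\tilde L+S(I,\bot)\le\frac57(4L-\tilde L)<0. \tag{7}$$

Now suppose $I$ is not oversampled, and let $a\in A(I)$. We have two bounds:

$$S(I,a)\le\sum_t\ell_t\le10L,\qquad S(I,a)\le\sqrt{49k^2\rho^2+28k\rho L}.$$

Using the first when $L\le k\rho$ and the second otherwise gives $S(I,a)\le10\sqrt{k\rho L}$. Applying (4) to the real learner gives

$$\tilde R_T(I,a)\le\Big(k\sum_t\tilde w_t^2\Big)^{1/2}\le\sqrt{k\rho\tilde L}\le2\sqrt{k\rho L}.$$

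Therefore

$$\tilde R_T(I,a)+S(I,a)\le12\sqrt{k\rho L}. \tag{8}$$

*Step 3: combining the bounds.* Fix the entire run. Let $x$ be a pure strategy attaining $R_i^T$, and let $a_I$ be its action at $I$. Let $\zeta$ stop at oversampled sets and follow $x$ elsewhere. Starting from the roots, let $B$ contain the sets where $\zeta$ stops and $D$ those that it reaches and passes through.

Apply (3) to the true values. The terms at and below $I\in B$ add up to $\sum_t(v_t(I;x)-v_t(I;x_t))\le L(I)$. Thus

$$TR_i^T\le\sum_{I\in D}R_T(I,a_I)+\sum_{I\in B}L(I).$$

Next, compute the total auxiliary reward of $\zeta$ in two ways, directly and by (3):

$$\sum_{I\in D}(R_T-\tilde R_T)(I,a_I)+\sum_{I\in B}(\tilde L-L)(I)=Y+\sum_{I\in D}S(I,a_I)+\sum_{I\in B}S(I,\bot).$$

Substituting, and then using (7) and (8), we obtain

$$\begin{aligned}TR_i^T&\le Y+\sum_{I\in D}\big(\tilde R_T(I,a_I)+S(I,a_I)\big)+\sum_{I\in B}\big(2L(I)-\tilde L(I)+S(I,\bot)\big)\\&\le Y+12\sum_I\pi^x(I)\sqrt{|A(I)|\rho(I)L(I)}.\end{aligned}$$

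Finally, $L(I)=Tw^{\bar y}(I)$, where $\bar y$ is the opponent's reach-weighted average strategy. So $TR_i^T\le Y+12W_i\sqrt T$ on every run, and (6) gives both claims. □

**Proof of Proposition 1.** (a) By (2), the weights in each $\mathcal I_i(\vec a)$ sum to at most 1. Their square roots therefore sum to at most $\sqrt{|\mathcal I_i(\vec a)|}$. Since $\pi^x(I)\le1$ and $\rho(I)\le1$, we get $W_i\le M_i\sqrt{A_i}$.

The sum $\sum_I\pi^x(I)w^y(I)$ is the expected number of player $i$'s decisions, so it is at most $d_i$. By Cauchy–Schwarz,

$$W_i^2\le d_i\max_x\sum_I\pi^x(I)|A(I)|\rho(I)\le d_i\kappa_i.$$

(b) Let $c(s)$ be the product of the public chance probabilities leading to $s$. Let $c_i(\theta\mid s)$ be the product of player $i$'s private chance probabilities along $s$. Then

$$w^y(s,\theta)=c(s)\,c_i(\theta\mid s)\,y(s), \tag{9}$$

where $y(s)$ is the opponent's contribution to the reach probability, averaged over the opponent's private outcomes.

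The function $y(s)$ is 1 at the root, splits among the children when the opponent acts, and is unchanged by all other moves. It is therefore the reach function of a **blind** strategy, meaning one that ignores private outcomes. In the same way, $x(s)=\sum_\theta c_i(\theta\mid s)\pi^x(s,\theta)$ is the reach function of a blind strategy of player $i$.

Equation (9) also holds under $\hat f_c$. There the public factor is 0 or 1, and the opponent's factor is at most 1. Player $i$'s factor is unchanged under PCS and OPCS, and is 0 or 1 under CS and SPCS. Hence $\rho(s,\theta)=c_i(\theta\mid s)$ for the first pair of variants, and $\rho(s,\theta)=1$ for the second.

For PCS and OPCS, summing over $\theta$ gives $\kappa_i=\sum_s|A(s)|$ and

$$W_i=\max_{x,y\text{ blind}}\sum_sx(s)\sqrt{|A(s)|\,c(s)\,y(s)},$$

where both sums run over player $i$'s public decision states. Backward induction evaluates this maximum as $W_i^{\rm pub}$. At an opponent's state we use the fact that the maximum of $\sum_a\sqrt{q_a}\,W(sa)$ over distributions $q$ is $(\sum_aW(sa)^2)^{1/2}$.

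(c) Here the objective is

$$\sum_\theta\sqrt{\mu(\theta)}\sum_s\pi^x(s,\theta)\sqrt{|A(s)|\,c(s)\,y(s)}.$$

Each inner sum is at most $W_i^{\rm pub}$, and the blind maximizers from (b) attain this value for all $\theta$ at once. □

**Proof of Corollary 1.** By Theorem 1 and Proposition 1(a), the exact average profile has expected exploitability at most $6\sum_i\delta_i\sqrt{d_i\kappa_i/T}$. Let $\bar x$ be player $i$'s exact average and $\check x$ the strategy obtained from the tables. It suffices to show that

$$\mathbb E\max_y\big(u_i(\bar x,y)-u_i(\check x,y)\big)\le\delta_i\sqrt{d_i\kappa_i/T}.$$

Fix $I$. Let $\chi_t$ indicate that its table is updated on iteration $t$, and let $q=\mathbb E\chi_t>0$. Since $\tilde w^y(I)\le\rho(I)\chi_t$, we have $w^y(I)\le q\rho(I)$ for every $y$. Define

$$X_a=\sum_t\pi^{x_t}(I)x_t(a\mid I),\qquad X'_a=\sum_t\frac{\chi_t}q\pi^{x_t}(I)x_t(a\mid I),\qquad E_I=\sum_a|X'_a-X_a|.$$

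Write $X=\sum_aX_a=T\pi^{\bar x}(I)$ and $m_I=\mathbb EX$. Each $X'_a-X_a$ is a sum of martingale differences, with total variance at most $\mathbb EX_a/q$. Hence $\mathbb EE_I^2\le|A(I)|m_I/q$.

The distributions $\bar x(\cdot\mid I)$ and $\check x(\cdot\mid I)$ are the normalizations of $(X_a)$ and $(X'_a)$. By the triangle inequality,

$$X\,\|\bar x(\cdot\mid I)-\check x(\cdot\mid I)\|_1\le\Big|X-\sum_aX'_a\Big|+E_I\le2E_I.$$

If the table is empty, then $E_I=X$ and the bound $2E_I$ holds for any default strategy.

The true action values at $I$ lie in an interval of length $\delta_iw^y(I)$. So (3) and Cauchy–Schwarz give, for every $y$,

$$u_i(\bar x,y)-u_i(\check x,y)\le\frac{\delta_i}T\sum_Iw^y(I)E_I\le\frac{\delta_i}T\Big(\sum_Iw^y(I)m_I\Big)^{1/2}\Big(\sum_Iq(I)\rho(I)\frac{E_I^2}{m_I}\Big)^{1/2}.$$

Sets with $m_I=0$ are omitted, since they have $E_I=0$ almost surely. The first sum on the right is at most $d_iT$ for every $y$. The second does not depend on $y$ and has expectation at most $\kappa_i$. Jensen's inequality completes the proof. □

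**Proof of Theorem 2.** Take $\Delta=1$. Asymptotic notation refers to $T\to\infty$ with the tree fixed.

Let $(x,y)$ attain the width. We may take $x$ to be pure, because the objective is linear in its reach probabilities. In the factored case we may take $y$ to be blind, by (9). Let $D$ contain the information sets with $\pi^x(I)=1$, and let $a_I$ be the action of $x$ at $I$.

On each iteration, the opponent independently draws a pure strategy from a mixture equivalent to $y$, using blind strategies in the factored case. Under CS, a pure opponent gives $\tilde w_t(I)\in\{0,1\}$, and $\rho(I)=1$. In the factored case, the sampled form of (9) gives $\tilde w_t(I)\in\{0,\rho(I)\}$. In both cases, the $\tilde w_t(I)$ are independent and identically distributed over $t$, with

$$\mathbb E\tilde w_t(I)=w^y(I),\qquad\mathbb E\tilde w_t(I)^2=\rho(I)w^y(I).$$

Every terminal history either agrees with $x$ or first departs from it at some pair $(I,b)$ with $I\in D$ and $b\ne a_I$. The opponent chooses the payoff tables in two phases. The first makes the regret norms large, and the second moves all the positive regret onto the actions of $x$.

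*Phase 1: $t\le T_1=T-\lceil T^{2/3}\rceil$.* Histories that first depart at $(I,b)$ pay a fair bit $\xi_t(I,b)$. Histories that agree with $x$ pay one further fair bit. All bits are independent.

Fix $I\in D$ with $w^y(I)>0$, and let $k=|A(I)|$. Every sampled action value at $I$ is $\tilde w_t(I)$ times a convex combination of the current bits, with coefficients independent of those bits. Thus $\tilde R_t(I,a)$ is a mean-zero martingale for each $a$ during this phase.

Take distinct actions $a,b$, labelled so that $b\ne a_I$. The sampled value of $b$ is $\tilde w_t(I)\xi_t(I,b)$. The sampled values of $a$ do not depend on any of the bits $\xi_s(I,b)$, because the regrets and strategies below $(I,a)$ are updated using only payoffs below $(I,a)$.

Condition on all the other randomness. Adding a constant to a symmetric random variable cannot reduce its expected absolute value, so

$$\mathbb E\big|\tilde R_{T_1}(I,a)-\tilde R_{T_1}(I,b)\big|\ge\lambda:=\mathbb E\Big|\sum_{t\le T_1}\tilde w_t(I)\big(\xi_t(I,b)-\tfrac12\big)\Big|.$$

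The summands are bounded, independent and identically distributed. The central limit theorem gives

$$\lambda=(1+o(1))\sqrt{\frac{\rho(I)w^y(I)T}{2\pi}}.$$

Summing over all pairs of actions yields $\sum_a\mathbb E|\tilde R_{T_1}(I,a)|\ge k\lambda/2$. As each regret has mean zero,

$$\mathbb E\|\tilde R_{T_1}^+(I,\cdot)\|\ge\frac1{\sqrt k}\sum_a\mathbb E\tilde R_{T_1}^+(I,a)\ge\frac{\sqrt k\,\lambda}4. \tag{10}$$

*Phase 2: $t>T_1$.* Histories that agree with $x$ pay 1, and all others pay 0. For $b\ne a_I$, the sampled value of $b$ is zero, while $\tilde v_t(I;x)=\tilde w_t(I)$. By (3),

$$\tilde r_t(I,b)=-\tilde v_t(I;x_t)=-\tilde w_t(I)+\sum_{J\in D,\,J\succeq I}\tilde r_t(J,a_J).$$

Summing over this phase gives

$$\tilde R_T(I,b)=\tilde R_{T_1}(I,b)-\sum_{t>T_1}\tilde w_t(I)+\sum_{J\in D,\,J\succeq I}\big(\tilde R_T(J,a_J)-\tilde R_{T_1}(J,a_J)\big).$$

By (4), all cumulative sampled regrets are at most $O(\sqrt T)$. By the Azuma–Hoeffding inequality, outside an event of probability $\exp(-\Omega(T^{1/5}))$ we also have

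$$\tilde R_{T_1}(J,a_J)\ge-T^{3/5}\ \text{ for all }J\in D,\qquad\sum_{t>T_1}\tilde w_t(I)\ge\tfrac12w^y(I)T^{2/3}.$$

Outside that event, and for large $T$, it follows that $\tilde R_T(I,b)<0$ for every $b\ne a_I$.

The vector $\tilde R_T^+(I,\cdot)$ cannot then be zero. If it were, (4) would force it to have been zero throughout. Play at $I$ would always have been uniform, so the regrets would sum to zero, contradicting that all are nonpositive and one is negative. Hence, using (4) again,

$$\tilde R_T(I,a_I)=\|\tilde R_T^+(I,\cdot)\|\ge\|\tilde R_{T_1}^+(I,\cdot)\|.$$

All these quantities are $O(T)$ in absolute value, so the exceptional event contributes $o(1)$ to their expectations. Sets in $D$ with $w^y(I)=0$ have zero regret almost surely.

The strategy $x$ was fixed in advance. Therefore (3), unbiasedness and (10) give

$$T\,\mathbb ER_i^T\ge\sum_{I\in D}\mathbb ER_T(I,a_I)=\sum_{I\in D}\mathbb E\tilde R_T(I,a_I)\ge(1-o(1))\frac{W_i\sqrt T}{4\sqrt{2\pi}}.$$

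Since $4\sqrt{2\pi}<11$, the theorem follows. □

**Proof of Theorem 3.** There are $nK$ information sets, each of weight $1/(nK)$. The grain is 1 under CS and SPCS, and $1/n$ under OPCS and PCS, which gives the stated widths. A given set is visited with probability $q=2/W_1^2$ on each iteration.

At a visit, the value of calling per unit of sampled weight is $\pm1$ if the opponent's card is sampled, and $\pm\gamma$ if it is enumerated. This gives the stated spreads, and $\tau=\lceil\delta_1^2/(6q\gamma^2)\rceil$.

At each set, one action is better than the other by $\gamma$. So $R_1^T$ is $\gamma$ times the probability of the worse action, averaged over sets and iterations.

Fix a set, and let $e_t$ be the sampled value of the better action minus that of the worse one. The $e_t$ are independent and identically distributed, and equal zero with probability $1-q$. Up to a fixed positive scale, a nonzero $e_t$ equals $\pm1$ with probabilities $(1\pm\gamma)/2$ under CS and OPCS. It equals $+1$ under SPCS and PCS.

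The probability of the worse action on iteration $t$ is a function $\phi$ of $e=(e_1,\dots,e_{t-1})$. Regret matching treats the two actions symmetrically, so $\phi(-e)=1-\phi(e)$. Let $P$ and $P'$ be the laws of $e$ and $-e$. Then

$$1-2\,\mathbb E\phi(e)=\mathbb E_{P'}\phi-\mathbb E_P\phi\le\mathrm{TV}(P,P').$$

Suppose $t\le\tau$, so that $t-1\le\delta_1^2/(6q\gamma^2)$. Under CS and OPCS,

$$\mathrm{KL}(P\,\|\,P')=(t-1)q\gamma\ln\frac{1+\gamma}{1-\gamma}\le3(t-1)q\gamma^2\le\frac12,$$

and Pinsker's inequality gives $\mathrm{TV}(P,P')\le1/2$. Under SPCS and PCS, $\mathrm{TV}(P,P')\le(t-1)q\le1/6$. In every case $\mathbb E\phi(e)\ge1/4$ for all $t\le\tau$, which proves the lower bound.

Under PCS, the first visit to a set gives the better action positive regret and the worse action negative regret. The better action is played from then on. Therefore

$$\mathbb ER_1^T=\frac\gamma T\sum_{t=1}^T\frac12\Big(1-\frac1K\Big)^{t-1}\le\frac{\gamma K}{2T}.$$

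For $\epsilon<\gamma/4$, each variant thus needs at least $\gamma\tau/(4\epsilon)$ iterations, while $\lceil\gamma K/(2\epsilon)\rceil$ iterations suffice for PCS. Multiplying by the cost of an iteration, which is $\Theta(1)$ for CS and $\Theta(n)$ for the others, gives the last column of the table. □
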